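# Abundant regression without a model: dimension-free sufficient reduction and a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bet on abundance without a model for the predictors or the response. A regression is regarded as abundant if the response remains predictable after heavy noise is added to each of the $p$ predictors. For every distribution, we show that a tuning-free method based on a linear reduction matches an oracle who sees the noisy predictors. The excess risk has the sharp order $J/\log n$, where $J$ is the information shared by two noisy copies of the predictors, and it does not otherwise depend on $p$. We also prove a converse. With weakly dependent, balanced, noisy binary predictors, a response can be learned from a bounded sample exactly to the extent that it can be predicted from about $\sqrt p$ randomly chosen predictors.

## 1. Introduction

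Sufficient dimension reduction (SDR) seeks a low-dimensional statistic $R(X)$ such that the response $Y$ and the predictors $X\in\mathbb R^p$ are independent given $R(X)$ [Li (1991), Cook and Weisberg (1991)]. When $p$ exceeds the sample size $n$, it is usual to assume that only a few predictors matter. Cook, Forzani and Rothman (2012), henceforth CFR, proposed the opposite bet: estimation should also be possible when information about $Y$ is spread over most of the predictors. They worked with the inverse regression model
$$X=\mu+\Gamma\xi(Y)+\varepsilon,\tag{1.1}$$
in which $\xi$ has fixed dimension and $\varepsilon$ is independent of $\xi(Y)$. They measured the signal by the order $h(p)$ of $\Gamma^TW\Gamma$, for a weight matrix $W$, and obtained errors as small as $\kappa=\{p/(h(p)n)\}^{1/2}$. Later studies of abundance retained a linear structure [Cook, Forzani and Rothman (2013), Cook and Forzani (2019)].

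This leaves two questions about the principle itself. Is it abundance that makes these regressions learnable, or is it the model? And can a method succeed without abundance when the sample is too small to locate individual predictors?

Answers are known in location models. There, classification from a bounded sample requires the squared distance between the class means to be at least of order $\sqrt p$, and sparse signals become accessible when $n$ is of order $\log p$ [Ingster, Pouet and Tsybakov (2009), Donoho and Jin (2009); see also Hall, Marron and Neeman (2005)]. The closest model-free work concerns two redundant views of the predictors [Kakade and Foster (2007)]. Tosh, Krishnamurthy and Hsu (2021) showed that the density ratio of the two views, evaluated at random landmarks, gives good features. They did not bound the number of observations needed to estimate that ratio. Blais and Yoshida (2019) showed that properties testable from a bounded random set of coordinates are determined by a bounded number of averages. Lower bounds based on the symmetry of an algorithm have been obtained for particular learning problems [Li, Zhang and Arora (2021), Abbe and Boix-Adserà (2022)].

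In this article we address both questions, with three main results.

First, the existence of a low-dimensional linear reduction, which SDR ordinarily assumes, is a consequence of abundance. The span of $\exp\{O(J/\delta)+O(\log(1/\delta))\}$ unlabeled observations is sufficient, to accuracy $\delta$, for all responses that survive the addition of noise.

Second, such responses can be learned from a comparable number of labeled observations. The bound holds for every distribution and its order cannot be improved. It needs no linearity, coverage, covariance or smoothness condition.

Third, under weak dependence abundance is also necessary, and the positive and negative results meet at the scale $\sqrt p$. For balanced binary predictors the converse covers every method that treats the predictors symmetrically, including variable selection, as long as $n=o(\log p)$.

Section 2 gives the setting, Section 3 the estimator and Section 4 the measure of dependence. Section 5 contains the results for arbitrary distributions, Section 6 the converses and examples, and Section 7 a discussion. All proofs are in the Appendix.

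We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Mutual information and relative entropy are denoted by $I$ and $\mathrm{KL}$, and logarithms are natural. The vectors $Z,Z'$ are standard normal and independent of everything else. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## 2. Model

The training sample $\mathcal T$ consists of $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^p\times[0,1]$, whose distribution is arbitrary. The risk of a prediction rule $f$ is
$$\mathrm{risk}(f)=\mathrm E\{Y-f(\mathcal T,X)\}^2,$$
where $(X,Y)$ is a new observation.

For $h\ge0$ let
$$V_h=X+\sqrt h\,Z,\qquad r(h)=\mathrm E\{Y-\mathrm E(Y\mid V_h)\}^2.$$
Thus $r(h)$ is the risk of an oracle who knows the distribution but sees each predictor with added noise of variance $h$. The Bayes risk is $r(0)$. We call a regression *abundant at level $h$* when $r(h)$ is close to $r(0)$.

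This extends the signal rate of CFR. In (1.1) with $W=I_p$ and bounded error covariance, $\xi$ can be recovered from $V_h$ as long as $h=o(h(p))$. A response that depends on a few standardized predictors tolerates only bounded $h$. One that is reflected in most of them can tolerate $h$ of nearly the order $p$.

## 3. Estimation

Given $N$ reference observations, define the linear reduction
$$\widehat R(x)=(X_1^Tx,\dots,X_N^Tx)^T.$$
Let $\mathcal F_N$ be the class of functions of $\widehat R(x)$ of the form
$$f(x)=\left[\frac{\sum_{i\le N}\alpha_i\exp(tX_i^Tx)}{\sum_{i\le N}\beta_i\exp(tX_i^Tx)}\right]_0^1,\qquad \alpha,\beta\in\mathbb R^N,\ t>0.\tag{3.1}$$
Here $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$, and $f(x)=0$ if the denominator vanishes. The ratio resembles the prediction rule of Adragni and Cook (2009) used by CFR, but its coefficients are free and may be negative.

The estimator $\hat f$ takes $N=\lfloor n^{1/6}\rfloor$ and minimizes over $\mathcal F_N$, to within $1/n$, the mean squared error on the other $n-N$ observations. The minimizer is chosen as a function of the responses and the inner products $X_i^TX_j$. No value of $h$ is supplied.

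## 4. Shared information

Let $V_h'=X+\sqrt h\,Z'$ be a second noisy copy of the same $X$. The *shared information* at level $h$ is
$$J(h)=I(V_h;V_h').$$
It can be far smaller than the information $I(X;V_h)$ in one copy. For independent standard normal predictors and large $h$, the two are about $p/(2h^2)$ and $p/(2h)$. In particular, $J(\sqrt p)$ is bounded, even though typical squared distances between observations are much larger than $\sqrt p$.

Let $J(h\mid A)$ be the shared information for the law of $X$ given $X\in A$. For $0<\delta<1/2$ put
$$H_\delta(h)=\log(1/\delta)+\sup_{P(X\in A)\ge\delta}J(h\mid A),\qquad K(h)=\mathrm{KL}\{V_h\,\|\,N(0,hI_p)\}.$$

**Lemma 4.1.** *For every distribution of $X$:*

(i) $H_\delta(h)\le J(h)/\delta+2\log(1/\delta)+1$.

(ii) $J(h)\le\operatorname{tr}\{\operatorname{var}(X)\}/(2h)$.

(iii) $J(h)\le K(h/2)$.

By (ii), no restriction on dependence is needed when the predictors are standardized and $h\asymp p$. The next lemma treats a nonlinear version of (1.1), in which the error law may vary with $\xi$.

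**Lemma 4.2.** *Let $X=m(\xi)+\varepsilon$, where $\xi\in[0,1]^d$ and $m$ is $L$-Lipschitz. Assume that $\mathrm E(e^{u^T\varepsilon}\mid\xi)\le e^{u^T\Delta u/2}$ for all $u$. If $h\ge4\|\Delta\|$, then*
$$H_\delta(h)\le2d\log\bigl(1+L\sqrt{d/h}\bigr)+4\|\Delta\|_F^2/h^2+4+3\log(1/\delta).$$

## 5. Arbitrary distributions

### 5.1. Reduction and prediction

We write $r_Y(h)$ when the response needs to be indicated.

**Theorem 5.1.** *Let $h>0$, $0<\delta<1/2$ and $N\ge\exp\{70H_\delta(h)\}$. Then*
$$\mathrm E\sup_Y\Bigl[\inf_{f\in\mathcal F_N}\mathrm E\{(Y-f(X))^2\mid X_1,\dots,X_N\}-r_Y(16h)\Bigr]\le20\delta.$$
*The supremum is over all $[0,1]$-valued responses jointly distributed with the new vector $X$.*

One reduction, built without responses, therefore serves all abundant responses at once. A response in a general space is covered by applying the theorem to its indicators $1(Y\in B)$. The error in replacing $P(Y\in B\mid X)$ by $P\{Y\in B\mid\widehat R(X)\}$ is then controlled by $\delta$ and the loss $r(16h)-r(0)$ due to noise.

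**Theorem 5.2.** *For every $p$ and every distribution of $(X,Y)$:*

(i) *If $n\ge\exp\{CH_\delta(h)\}$, then $\mathrm{risk}(\hat f)\le r(16h)+C\delta$.*

(ii) *For every $n\ge2$,*
$$\mathrm{risk}(\hat f)\le\inf_{h>0}\Bigl\{r(16h)+\frac{C\,J(h)}{\log n}\Bigr\}+Cn^{-c}.$$

Thus $\hat f$ is consistent along any sequence of regressions with $n\to\infty$ for which some $h$ satisfies $r(16h)-r(0)\to0$ and $J(h)=o(\log n)$. The growth of $p$ plays no further role. The logarithm in (ii) cannot be avoided.

**Proposition 5.1.** *Let $p\ge2n$, $h>0$ and $J_0\ge1$. For every prediction rule $f$ there is a distribution with $J(h)\le J_0$ and*
$$\mathrm{risk}(f)\ge r(16h)+c\min(1,J_0/\log n).$$

### 5.2. Inverse regression

With latent structure of low dimension, the rate is polynomial.

**Corollary 5.1.** *In the setting of Lemma 4.2, let $Y$ depend on $(\xi,\varepsilon)$ in any way. If $h\ge4\|\Delta\|_F$, then*
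$$\mathrm{risk}(\hat f)\le r(16h)+C\bigl(1+L\sqrt{d/h}\bigr)^dn^{-c}.$$

For comparison, consider (1.1) with bounded $\xi$ and normal errors whose covariance has bounded norm. Suppose that the eigenvalues of $\Gamma^T\Gamma$ have order $h(p)$ and that $Y$ is a Lipschitz function of $\xi$. Then $r(16h)=O\{h/h(p)\}$ for $h\ge1$. Hence $\hat f$ is consistent whenever $h(p)/\sqrt p\to\infty$, however slowly $n$ grows, while $\kappa\to0$ requires $n\gg p/h(p)$. The corollary also covers signals that lie in the variances or higher moments of $X\mid Y$.

## 6. The square-root law

A rule is *equivariant* under a group of orthogonal matrices if its prediction is unchanged when one member of the group is applied to all of $X_1,\dots,X_n$ and $x$. This expresses a lack of prior knowledge about the coordinates. The rules below may otherwise be tailored to the true distribution.

### 6.1. Normal measurement error

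**Theorem 6.1.** *Let $X=U+\sigma Z_0$, where $\|U\|^2\le p$ and $Z_0$ is standard normal and independent of $(U,Y)$. Let $f$ be equivariant under all orthogonal matrices, and let $0<\delta<1/2$. There is a $c>0$, depending only on $\sigma>0$, such that*
$$\sigma^2\le h\le\frac{c\,\delta^4\sqrt p}{n^7\{1+K(\sqrt p)\}}$$
*implies*
$$\mathrm E\{Y-\mathrm E(Y\mid V_h,\|U\|)\}^2\le\mathrm{risk}(f)+\delta.$$

Suppose that $n$ and $K(\sqrt p)$ are $p^{o(1)}$. Apart from information in the length of $U$, whatever an equivariant rule learns must then survive noise of variance $p^{1/2-o(1)}$.

### 6.2. Binary predictors

For binary predictors a much smaller group suffices, and abundance can be stated in terms of random subsets. Let $U\in\{-1,1\}^p$ and $X_j=U_j\eta_j$. The $\eta_j$ are independent signs with mean $\theta\in(0,1)$, independent of $(U,Y)$. The law of $(U,Y)$ is arbitrary.

Let $S$ contain each index independently with probability $k/p$, and define
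$$r_{\rm sub}(k)=\mathrm E\{Y-\mathrm E(Y\mid S,X_S)\}^2,\qquad D(k)=\mathrm E_S\,\mathrm{KL}(X_S\,\|\,\text{uniform}).$$
The first is the oracle risk with about $k$ randomly chosen predictors. The second measures their imbalance and dependence, and is at most $k\log2$.

Let $r_n^*$ be the infimum of the risk over rules that are equivariant under permutations and sign changes of the predictors. These include screening, the lasso, and the rules of CFR with any of their weight matrices.

**Theorem 6.2.** *The following hold with $c,C$ depending only on $\theta$.*

(i) *If $k\le p/C$, then*
$$r_n^*\le\mathrm{risk}(\hat f)\le r_{\rm sub}(k)+C\,\frac{D(Ck)+k^2/p}{\log n}+Cn^{-c}.$$

(ii) *If $0<\delta<1/2$ and $C^n\delta^{-4}\{1+D(2\sqrt p)\}\sqrt p\le k\le p$, then*
$$r_{\rm sub}(k)\le r_n^*+\delta.$$

**Corollary 6.1.** *Consider a sequence of regressions with $\theta$ fixed and $p\to\infty$.*

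(i) *If $D(L\sqrt p)$ is bounded for each fixed $L$, then*
$$\lim_{n\to\infty}\limsup_{p\to\infty}r_n^*=\lim_{n\to\infty}\limsup_{p\to\infty}\mathrm{risk}(\hat f)=\lim_{L\to\infty}\limsup_{p\to\infty}r_{\rm sub}(L\sqrt p).$$

(ii) *If $n=o(\log p)$ and $D(2\sqrt p)\le p^{o(1)}$, then $r_{\rm sub}(p^{1/2+a})\le r_n^*+o(1)$ for every $0<a<1/2$.*

By (i), a large but bounded sample of all $p$ predictors is worth exactly as much as an unlimited sample of a large multiple of $\sqrt p$ random predictors. By (ii), every response that can be learned from $o(\log p)$ observations is abundant.

### 6.3. Examples

In the first three examples $Y$ is a fair bit, and $U$ is uniform subject to the stated constraints.

*Pairs.* The predictors form unknown disjoint pairs, and the product of the $U_j$ in each pair is $2Y-1$. Then $\mathrm E(X\mid Y)=0$ and $\operatorname{var}(X)=I_p$, so inverse means and population principal components reveal nothing. A random set of $L\sqrt p$ predictors contains about $L^2/2$ complete pairs, and $D(L\sqrt p)\le L^2$. Hence $\hat f$ attains any given accuracy with a sample size that is independent of $p$.

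*Triples.* Replace the pairs by triples. Every predictor is again relevant, but a random set of size $o(p^{2/3})$ rarely contains a complete triple, and $D(2\sqrt p)\to0$. Hence $r_n^*\to1/4$, the risk of guessing, whenever $n=o(\log p)$. It is not enough that most predictors contribute information.

*One predictor.* If $U_1=2Y-1$, then $D\equiv0$ and $r_{\rm sub}(k)\to1/4$ for $k=o(p)$. Screening finds the predictor from $C\log p$ observations. So the range of $n$ in Corollary 6.1(ii) is sharp, and $C^n$ in Theorem 6.2(ii) cannot be replaced by $e^{o(n)}$.

*Unbalanced predictors.* Let the $U_j$ be independent with mean $1/2$, and let $Y=1(\sum_j U_j>p/2)$. A rule based on $X_1^Tx$ improves on guessing, although $o(p)$ random predictors do not. Some condition on $D$ is therefore needed in the converse.

## 7. Discussion

The bet on abundance does not depend on the model in which it was proposed. Tolerance of noise, together with moderate shared information, yields both a linear reduction and a way to learn from it. The price of this generality is the rate. Within (1.1), the root-$n$ bounds of CFR are sharper than ours, and we have not optimized any constants.

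### 7.1. Computation

Once the inner products are formed, the cost of computing $\hat f$ does not involve $p$. The least squares problem for (3.1) is not convex, however. We do not know whether the bound in Theorem 5.2 can be attained in time polynomial in $n$.

### 7.2. Scope of the converses

The results of Section 5 hold for all distributions, whereas those of Section 6 require measurement error and are informative only when $K$ or $D$ is small. The last example shows that marginal distributions can point to a useful linear combination. A characterization for general marginals would have to include such combinations.

## Appendix: Proofs

We use two standard inequalities. The first is that $I(V;V')\le\mathrm{KL}(P_{V,V'}\|Q\otimes Q)$ for every probability measure $Q$. The second is that, for every event $E$,
$$P(E)\log\{1/Q(E)\}\le\mathrm{KL}(P\|Q)+\log2.\tag{A.1}$$
In the proofs, $X'$ denotes an independent copy of $X$.

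### A.1. Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* Let $a=P(X\in A)$ and $B=1_A(X)$. The entropy of $B$ is at most $a\log(e/a)$, so
$$aJ(h\mid A)\le I(V_h;V_h'\mid B)\le J(h)+a\log(e/a).$$
This gives (i). Part (ii) follows from $J(h)\le I(X;V_h)$ and the Gaussian capacity bound. For (iii) take $Q=N(0,hI_p)$. The difference $V_h-V_h'$ is independent of the average and has the same law under both measures, and the average is distributed as $V_{h/2}$. ∎

*Lemma 4.2.* Divide $[0,1]^d$ into $\nu\le(1+L\sqrt{d/h})^d$ cubes such that $\|m(\xi)-\mu_l\|^2\le h$ on cube $l$, for some $\mu_l$. Put $t=2/h$.

Given cube $l$, the second moment under $N(\mu_l,hI_p)^{\otimes2}$ of the likelihood ratio of $(V_h,V_h')$ is $\mathrm E\exp\{t(X-\mu_l)^T(X'-\mu_l)\}$, with both vectors drawn from that cube. Apply the sub-Gaussian bound to each error in turn. This replaces the errors by $N(0,\Delta)$ vectors.

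In an eigendirection of $\Delta$ with eigenvalue $\lambda$, let the two conditional means have coordinates $b,b'$. Since $t\lambda\le1/2$, this direction contributes the factor
$$(1-t^2\lambda^2)^{-1/2}\exp\Bigl\{\frac{tbb'+t^2\lambda(b^2+b'^2)/2}{1-t^2\lambda^2}\Bigr\}\le\exp\{t^2\lambda^2+t(b^2+b'^2)\}.$$
The second moment is thus at most $\exp(4\|\Delta\|_F^2/h^2+4)$.

Let $Q=\nu^{-1}\sum_lN(\mu_l,hI_p)$. By convexity, the unconditional second moment relative to $Q\otimes Q$ is at most $\nu^2$ times this bound. Conditioning on $X\in A$ multiplies it by at most $\delta^{-2}$. Relative entropy is at most the logarithm of the second moment, and the lemma follows. ∎

### A.2. Sets on which inner products are controlled

The first lemma is a truncated second-moment argument. It was suggested by the theorem of Shamov (2016) that the inner products of a randomized Gaussian shift have all polynomial moments after a change of measure. The second lemma conditions on a noisy copy of $X$, as in Eldan (2020) and El Alaoui and Montanari (2022).

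**Lemma A.1.** *For $\mu\in\mathbb R^p$ and $M\ge1$ define*
$$L_\mu(v)=\mathrm E\exp\{\tfrac12(X-\mu)^T(v-\mu)-\tfrac18\|X-\mu\|^2\},\qquad B_\mu=\{v:L_\mu(v)\le M\}.$$
*Then $P(\mu+Z\notin B_\mu)\le1/M$. For $\beta>0$, the set $\mathcal C=\{x:P(x+Z\in B_\mu)\ge\beta\}$ satisfies*
$$\mathrm E\bigl[1_{\mathcal C}(X)1_{\mathcal C}(X')e^{(X-\mu)^T(X'-\mu)/4}\bigr]\le M/\beta.$$

*Proof.* Take $\mu=0$. Since $\mathrm EL_0(Z)=1$, the first claim is Markov's inequality. Expanding the square and shifting $Z$ gives
$$M\ge\mathrm E\{L_0(Z)^21_{B_0}(Z)\}=\mathrm E\bigl[e^{X^TX'/4}\,P\{\tfrac12(X+X')+Z\in B_0\mid X,X'\}\bigr].$$
The function $L_0$ is convex, so $B_0$ is convex. Hence $x\mapsto P(x+Z\in B_0)$ is log-concave [Prékopa (1973)]. The conditional probability is therefore at least $\beta$ when $X,X'\in\mathcal C$. ∎

**Lemma A.2.** *Let $X$ be bounded and $J=J(1)$. There are a point $\mu$ and a set $\mathcal C$ with $P(X\in\mathcal C)\ge e^{-2J}/8$ and*
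$$\mathrm E\bigl[1_{\mathcal C}(X)1_{\mathcal C}(X')e^{(X-\mu)^T(X'-\mu)/4}\bigr]\le32e^{4J}.$$

*Proof.* Write $V=V_1$, $V'=V_1'$ and $\bar x(V)=\mathrm E(X\mid V)$. Consider three laws for the pair:

- $P_1$ is the true law of $(V,V')$.
- Under $P_2$, $V$ has its true law and $V'\mid V\sim N(\bar x(V),I_p)$.
- $P_3$ is the product of the true marginals.

By definition $\mathrm{KL}(P_1\|P_3)=J$. Comparing both conditional densities of $V'$ with the $N(X,I_p)$ density gives
$$\mathrm{KL}(P_1\|P_2)=\tfrac12\mathrm E\|X-\bar x(V)\|^2-I(X;V'\mid V).$$
The chain rule gives $I(X;V'\mid V)=I(X;V)-J$. By Guo, Shamai and Verdú (2005),
$$I(X;V)=\tfrac12\int_0^1\mathrm E\|X-\mathrm E(X\mid V_{1/s})\|^2\,ds.$$
The integrand is nonincreasing in $s$, so $I(X;V)\ge\frac12\mathrm E\|X-\bar x(V)\|^2$. Thus $\mathrm{KL}(P_1\|P_2)\le J$.

Take $M=4e^{2J}$ in Lemma A.1 and let $E=\{V'\in B_{\bar x(V)}\}$. Since $P_2(E^c)\le1/M$, (A.1) gives $P_1(E)\ge1/2$. A second use of (A.1) gives $P_3(E)\ge1/M$.

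Under $P_3$ the two vectors are independent, so some fixed $\mu$ has $P(X+Z\in B_\mu)\ge1/M$. With $\beta=1/(2M)$, the set $\mathcal C$ of Lemma A.1 has probability at least $1/(2M)$. Its exponential moment is at most $2M^2$. ∎

### A.3. Proof of Theorem 5.1

Rescale so that $h=1$. Put $s=1/16$ and $H=H_\delta(1)$.

*Step 1: a covering.* Let $A_1$ be a ball of probability at least $1-\delta$. As long as $P(X\in A_l)\ge\delta$, apply Lemma A.2 to the law of $X$ given $A_l$. This gives $\mu_l$ and $\mathcal C_l\subset A_l$, and we set $A_{l+1}=A_l\setminus\mathcal C_l$.

Each $\mathcal C_l$ has probability at least $e^{-2H}/8$, so the process ends after $\nu\le8e^{2H}$ steps. The bounded set $G=\bigcup_l\mathcal C_l$ has probability at least $1-2\delta$. With $M_0=32e^{4H}$,
$$\mathrm E\bigl[1_{\mathcal C_l}(X)1_{\mathcal C_l}(X')e^{4s(X-\mu_l)^T(X'-\mu_l)}\bigr]\le M_0.\tag{A.2}$$

*Step 2: one kernel for all the sets.* In $\mathcal H=L^2\{N(0,I_p)\}$ let $\psi_x(z)=\exp(\sqrt s\,x^Tz-s\|x\|^2/2)$. Then $\langle\psi_x,\psi_{x'}\rangle=e^{sx^Tx'}$. Define
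$$e_l(x)=\exp(s\mu_l^Tx-s\|\mu_l\|^2/2),\qquad\phi(x)=\frac{1_G(x)\,\psi_x}{\sum_le_l(x)},\qquad w(x,x')=\langle\phi(x),\phi(x')\rangle.$$
The map $\phi$ is bounded.

On $\mathcal C_l\times\mathcal C_l$, keeping only the term $e_l$ in each denominator shows that $0\le w(x,x')\le e^{s(x-\mu_l)^T(x'-\mu_l)}$. The kernel $w^4$ is positive semidefinite. By (A.2) and the Cauchy–Schwarz inequality, its integral over each $\mathcal C_l\times\mathcal C_{l'}$ is at most $M_0$. Hence
$$\mathrm E\,w(X,X')^4\le\nu^2M_0.\tag{A.3}$$

*Step 3: the oracle has small norm.* For measurable $g:\mathbb R^p\to[0,1]$ put $F_g(x)=\mathrm Eg(x+Z/\sqrt s)$ and
$$u_l(z)=g(z/\sqrt s-\mu_l)\,\psi_{\mu_l}(z)\,e^{-s\|\mu_l\|^2/2}.$$
Then $\|u_l\|\le1$. Since $\psi_\mu\psi_x=e^{s\mu^Tx}\psi_{\mu+x}$, a Gaussian shift gives $\langle u_l,\psi_x\rangle=e_l(x)F_g(x)$. Therefore $u_g=\sum_lu_l$ satisfies
$$\|u_g\|\le\nu,\qquad\langle u_g,\phi(x)\rangle=1_G(x)F_g(x).$$

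*Step 4: sampling.* Let $\Sigma=\mathrm E\,\phi(X)\otimes\phi(X)$, and let $\widehat\Sigma$ be its empirical version based on $X_1,\dots,X_N$. For $\lambda>0$ put $T=\Sigma(\Sigma+\lambda)^{-2}$ and
$$\widehat F_g(x)=\langle\widehat\Sigma Tu_g,\phi(x)\rangle=\frac1N\sum_{i\le N}\langle Tu_g,\phi(X_i)\rangle\,w(X_i,x).$$
The $L^2(P_X)$ distance from $\widehat F_g$ to $1_GF_g$ equals $\|\Sigma^{1/2}(\widehat\Sigma T-I)u_g\|$. By spectral calculus, $\|\Sigma^{1/2}(\Sigma T-I)\|\le\sqrt\lambda$ and $T^2\le\lambda^{-3}\Sigma$. So the distance is, for every $g$, at most
$$\Xi=\nu\bigl\{\sqrt\lambda+\|\Sigma^{1/2}(\widehat\Sigma-\Sigma)T\|_F\bigr\}.$$
By independence,
$$\mathrm E\|\Sigma^{1/2}(\widehat\Sigma-\Sigma)T\|_F^2\le\frac{\mathrm E\{\|\Sigma^{1/2}\phi(X)\|^2\|T\phi(X)\|^2\}}N\le\frac{\mathrm E\langle\phi(X),\Sigma\phi(X)\rangle^2}{N\lambda^3}\le\frac{\nu^2M_0}{N\lambda^3}.$$
The last step uses $\langle\phi(x),\Sigma\phi(x)\rangle=\mathrm Ew(x,X')^2$, Jensen's inequality and (A.3).

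Take $\lambda=\delta^2/\nu^2$. Since $H\ge\log(1/\delta)\ge\log2$, we have $\nu^{10}M_0\delta^{-8}\le e^{70H}\le N$. It follows that $\mathrm E\,\Xi\le2\delta$.

*Step 5: taking a ratio.* Let $\widehat F_1$ correspond to $g\equiv1$. On $G$, the factor $1/\sum_le_l(x)$ cancels from $\widehat F_g/\widehat F_1$. The truncated ratio thus agrees on $G$ with a member $f_g$ of $\mathcal F_N$. Treating $|\widehat F_1-1|\le1/2$ and its complement separately gives
$$|f_g-F_g|\le2|\widehat F_g-F_g|+2|\widehat F_1-1|\quad\text{on }G.$$
So the $L^1(P_X)$ distance from $f_g$ to $F_g$ is at most $2\delta+4\Xi$.

Finally take $g(v)=\mathrm E(Y\mid V_{16}=v)$. Jensen's inequality gives $\mathrm E\{Y-F_g(X)\}^2\le r_Y(16)$. The conditional risk of $f_g$ is then at most $r_Y(16)+4\delta+8\Xi$, and $\Xi$ does not depend on $Y$. ∎

### A.4. Proofs of the other results of Section 5

*Theorem 5.2.* We use Theorem 8.14 of Anthony and Bartlett (1999). It states that a binary class with $a$ real parameters, computed with $b$ arithmetic operations, exponentials and comparisons, has VC dimension $O(a^2b^2)$.

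Given the reference observations, the subgraphs of $\mathcal F_N$ have $a,b=O(N)$. By the standard bound for bounded VC-subgraph classes [van der Vaart and Wellner (1996), Sections 2.6 and 2.14], the expected excess risk of $\hat f$ over $\mathcal F_N$ is at most $C(N^4/n)^{1/2}\le Cn^{-1/6}$.

If $n\ge\exp\{C_0H_\delta(h)\}$ with $C_0$ large, then $N\ge\exp\{70H_\delta(h)\}$ and $n^{-1/6}\le\delta$. Theorem 5.1 now gives (i).

For (ii) take $\delta=\max\{3C_0J(h)/\log n,\ n^{-1/(6C_0)}\}$. By Lemma 4.1(i), part (i) applies if $\delta<1/2$ and $\log n\ge3C_0$. In the remaining cases the bound is trivial once $C$ is large enough. ∎

*Proposition 5.1.* Let $a=\min\{1,J_0/(7\log n)\}$. With probability $1-a$ put $(X,Y)=(0,0)$. Otherwise choose $i$ uniformly from $\{1,\dots,2n\}$, let $X$ be $b$ times the $i$th coordinate vector, and let $Y=y_i\in\{0,1\}$.

The entropy of $X$ is at most $\log2+a\log(2n)\le J_0$, and it bounds $J(h)$. For large $b$, we have $r(16h)\le a/16$ for every choice of the $y_i$. Now let the $y_i$ be independent fair bits. With probability at least $a/2$, the new vector is nonzero and absent from the sample. The average risk is therefore at least $a/8$. ∎

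*Corollary 5.1.* Apply Theorem 5.2(i) and Lemma 4.2 with
$$\delta=e^{5/3}\bigl(1+L\sqrt{d/h}\bigr)^{2d/3}n^{-1/(3C_0)}.$$
The claim is trivial if $\delta\ge1/2$. ∎

### A.5. Two lemmas for the converses

Both converses rest on the same idea. Averaging a rule over its training sample does not increase its risk. Independent training samples span nearly orthogonal spaces, so the averaged rule has small derivatives and can be estimated from very noisy data.

**Lemma A.3.** *Let $K_0=Cn\{1+K(\sqrt p)\}/\delta$. There is a set $\mathcal C$ with $P(X\in\mathcal C)\ge1-\delta/n$ such that independent draws from the law of $X$ given $\mathcal C$ satisfy*
$$\mathrm E\exp\{|X^TX'|/(4\sqrt p)\}\le e^{K_0}.$$
*If $X\in\{-1,1\}^p$, the same bound holds with $X^TX'$ replaced by $\sum_j\prod_{i=1}^{2l}X_j^{(i)}$, for any $2l\ge2$ independent draws.*

*Proof.* Apply Lemma A.1 to $X/p^{1/4}$ with $\mu=0$, $\beta=1/2$ and $\log M=2n\{K(\sqrt p)+1\}/\delta$. By (A.1), $P(X/p^{1/4}+Z\notin B_0)\le\delta/(2n)$. By Markov's inequality, the resulting set has probability at least $1-\delta/n$.

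For conditional draws and $a=1/(4\sqrt p)$ we obtain $\mathrm Ee^{aX^TX'}\le8M$. All moments $\mathrm E(X^TX')^j=\|\mathrm EX^{\otimes j}\|_F^2$ are nonnegative, so the same bound holds with $-a$.

In the binary case put $\pi_B=\mathrm E\prod_{j\in B}X_j$ for $B\subset\{1,\dots,p\}$, under the conditional law. Then
$$\mathrm E\exp\Bigl(\pm a\sum_j\prod_{i=1}^{2l}X^{(i)}_j\Bigr)=(\cosh a)^p\sum_B(\pm\tanh a)^{|B|}\pi_B^{2l}\le\mathrm Ee^{aX^TX'}.$$
In each case, adding the bounds for the two signs gives $16M\le e^{K_0}$. ∎

**Lemma A.4.** *Let $W$ be a random $p\times q$ matrix with $\|W\|\le1$. Let $\Psi:\mathbb R^q\to[0,1]$ be a random function that is $\Lambda$-Lipschitz for the $\ell^1$ norm. Assume that $(W,\Psi)$ is independent of $(U,Y)$, and that an independent copy $W'$ satisfies*
$$\mathrm E\exp(\|W^TW'\|/b)\le e^{K_0},\qquad K_0\ge1.$$
*If $h\le c\delta^3/(q^3\Lambda^2bK_0)$, then*
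$$\mathrm E\{Y-\mathrm E(Y\mid U+\sqrt hZ)\}^2\le\mathrm E\{Y-\Psi(W^TU)\}^2+3\delta.$$

*Proof.* Let $\zeta\in\mathbb R^q$ have independent coordinates with density proportional to $(\sin y/y)^4$. This density has a finite first moment. By Bernstein's inequality for functions of exponential type, its $j$th derivative has $L^1$ norm at most $4^j$.

Put $\Phi(y)=\mathrm E_\zeta\Psi(y+4\zeta/\Omega)$ with $\Omega=Cq\Lambda/\delta$. Then $|\Phi-\Psi|\le\delta$, and each partial derivative of $\Phi$ of order $j$ is bounded by $\Omega^j$. Define the nonrandom function $F(u)=\mathrm E\,\Phi(W^Tu)$. By Jensen's inequality,
$$\mathrm E\{Y-F(U)\}^2\le\mathrm E\{Y-\Psi(W^TU)\}^2+2\delta.$$
Write the squared norm of the tensor $\nabla^jF$ as an expectation over two independent copies of $(W,\Phi)$. This gives
$$\|\nabla^jF(u)\|_F^2=\mathrm E\bigl\langle\nabla^j\Phi(W^Tu),(W^TW')^{\otimes j}\nabla^j\Phi'(W'^Tu)\bigr\rangle\le(q\Omega^2)^j\,\mathrm E\|W^TW'\|^j.$$

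Let $\mathcal L$ be the Laplacian and put $g=\sum_{j\ge0}(-h/2)^j\mathcal L^jF/j!$. The derivatives of $F$ grow at most geometrically in their order. So this series and its derivatives converge uniformly, and $\mathrm Eg(u+\sqrt hZ)=F(u)$. The Hermite expansion of $g(u+\sqrt hZ)$ gives
$$\operatorname{var}\{g(u+\sqrt hZ)\}=\sum_{j\ge1}\frac{h^j}{j!}\|\nabla^jF(u)\|_F^2\le\mathrm Ee^{hq\Omega^2\|W^TW'\|}-1.$$
The hypothesis on $h$ ensures that $hq\Omega^2bK_0\le\delta/2$. By Jensen's inequality the variance is at most $e^{\delta/2}-1\le\delta$.

Finally, $g(U+\sqrt hZ)-F(U)$ has mean zero given $(U,Y)$. The mean squared error of $g(U+\sqrt hZ)$ thus exceeds that of $F(U)$ by at most $\delta$. ∎

In the next two proofs we may assume that $f$ is nonrandomized and takes values in $[0,1]$. We first set $f=0$ outside an invariant event $E_0$ for the training sample, of probability at least $1-\delta$. We then condition the training sample on $X_1,\dots,X_n\in\mathcal C$, with $\mathcal C$ from Lemma A.3. The observations remain independent, and these two changes increase the risk by at most $2\delta$. Outside $E_0$ we take $W=0$ and $\Psi=0$.

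A Lipschitz function with values in $[0,1]$, defined on a subset of $\mathbb R^q$, is extended to $\mathbb R^q$ with the same constant and range. Each proof yields an error of $5\delta$, and replacing $\delta$ by $\delta/5$ gives the stated form.

### A.6. Proof of Theorem 6.1

Constants may depend on $\sigma$. For small $c$, the hypothesis forces $p\ge2n$ and makes $p$ large relative to $n/\delta$.

Let $E_0$ be the event that every $X_i$ has squared distance at least $\sigma^2p/4$ from the span of the others. Each squared distance stochastically dominates $\sigma^2\chi^2_{p-n+1}$, so $P(E_0^c)\le\delta$. Let $\mathbb X$ have rows $X_i^T$. On $E_0$ we have $\operatorname{tr}(\mathbb X\mathbb X^T)^{-1}\le4n/(\sigma^2p)$, because the diagonal entries of this inverse are the reciprocal squared distances.

Take $q=n$ and $W=\mathbb X^T(\mathbb X\mathbb X^T)^{-1/2}$. For two independent samples,
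$$\|W^TW'\|\le\frac{4n}{\sigma^2p}\sum_{i,l}|X_i^TX_l'|.$$
By convexity and Lemma A.3, the moment condition of Lemma A.4 holds with $b=16n^3/(\sigma^2\sqrt p)$.

By equivariance, $f(\mathcal T,x)$ depends on $x$ only through $W^Tx$ and $\|x-WW^Tx\|^2$. Let $x=u+\sigma Z_0$ and $y=W^Tu$. These two statistics are then independent, with laws
$$N(y,\sigma^2I_n)\qquad\text{and}\qquad\sigma^2\chi^2_{p-n}\{(\|u\|^2-\|y\|^2)/\sigma^2\}.$$
The total variation distance between $\chi^2_m$ and $\chi^2_{m+2}$ is at most $m^{-1/2}$. By the Poisson mixture representation, the distance between $\chi^2_m(\lambda)$ and $\chi^2_m(\lambda')$ is at most $|\lambda-\lambda'|m^{-1/2}$.

Since $\|y\|\le\sqrt p$, it follows that for fixed $\|u\|$ the average $\mathrm E_{Z_0}f(\mathcal T,u+\sigma Z_0)$ is a $C$-Lipschitz function $\Psi(y)$. By Jensen's inequality, this averaging does not increase the risk.

Now apply Lemma A.4 conditionally on $\|U\|$, with noise variance $h+\sigma^2\le2h$. Its condition becomes $h\le c\delta^4\sqrt p/[n^7\{1+K(\sqrt p)\}]$, as assumed. ∎

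### A.7. Proofs of Theorem 6.2 and Corollary 6.1

We first compare added noise with random subsets, changing one coordinate at a time. This method is due to Samorodnitsky (2016), Polyanskiy and Wu (2017) and Abbe and Boix-Adserà (2020).

**Lemma A.5.** *In the setting of Section 6.2, let $t=1/h\le1$ and $\pi=k/p\le1$.*

(i) *If $\pi\le(1-\theta^2)t/2$, then $r(h)\le r_{\rm sub}(k)$.*

(ii) *If $\pi\ge14t/\theta^2$, then $r_{\rm sub}(k)\le\mathrm E\{Y-\mathrm E(Y\mid U+\sqrt hZ)\}^2$.*

(iii) *If $t\le1/2$, then $K(h)\le D(2pt)+pt^2/2$.*

*Proof.* Fix $j$ and condition on the observations $\mathcal O$ of the other coordinates, each made in either of the two ways being compared. Let $\omega=X_j$ in (i) and (iii), and $\omega=U_j$ in (ii). Put $m=\mathrm E(\omega\mid\mathcal O)$.

The observation $O$ of coordinate $j$ has density $1+\omega T$ relative to its law $P_0$ under a uniform sign, where $T$ is symmetric under $P_0$. Since $\mathrm E(Y\mid\mathcal O,\omega)$ is affine in $\omega$, observing $O$ reduces the conditional risk by a multiple of
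$$\operatorname{var}\{\mathrm E(\omega\mid\mathcal O,O)\mid\mathcal O\}=(1-m^2)^2\,v,\qquad v=\mathrm E_0\frac{T^2}{1-m^2T^2}.$$
The multiple does not depend on how the coordinate is observed.

For normal noise, $T=\tanh(tO)$. The best linear estimator of $\omega$ shows that $v\ge\mathrm E_0T^2\ge t/(1+t)\ge t/2$. Also,
$$v\le\mathrm E_0\sinh^2(tO)=(e^{4t}-1)/4\le14t.$$
For random selection in (i), $v=\pi/(1-m^2)\le\pi/(1-\theta^2)$, because $|m|\le\theta$. For random selection in (ii), $v\ge\pi\theta^2$. Exchanging the coordinates one at a time proves (i) and (ii).

For (iii), consider the relative entropy of all the observations from their law under uniform $X$. Use the chain rule with coordinate $j$ last. Under normal noise, its conditional contribution is at most the $\chi^2$ divergence $m^2\mathrm E_0T^2$. Pinsker's inequality gives $\mathrm E_0T^2\le2I(\omega;O)\le t$, where $\omega$ is uniform. Under random selection the contribution is at least $\pi m^2/2$.

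With $\pi=2t$ we obtain $\mathrm{KL}(V_h\|Q)\le D(2pt)$, where $Q$ is the law of $V_h$ under uniform $X$. The log density of $Q$ relative to $N(0,hI_p)$ is $\sum_j\{\log\cosh(tv_j)-t/2\}$. Since $\log\cosh y\le y^2/2$, its expectation at $V_h$ is at most $pt^2/2$. ∎

*Theorem 6.2(i).* The rule $\hat f$ is equivariant, which gives the first inequality. Take $h=(1-\theta^2)p/(32k)$, so that $h\ge4$ when $C$ is large. Lemma A.5(i) gives $r(16h)\le r_{\rm sub}(k)$. Lemmas 4.1(iii) and A.5(iii) give $J(h)\le D(4p/h)+2p/h^2$. Since $D$ is nondecreasing, Theorem 5.2(ii) completes the proof. ∎

*Theorem 6.2(ii).* Put $q=2^{n-1}$. Sort the predictors into $q$ classes according to the pattern
$$\tau(j)=(X_{1j}X_{ij})_{i=2}^n.$$
Let $W$ have entries $W_{j\tau}=p^{-1/2}X_{1j}1\{\tau(j)=\tau\}$. Its columns have disjoint supports, so $\|W\|\le1$.

Given the latent vectors and $X_1$, the predictors fall into classes independently. Each class has probability at least $2\gamma$, where $\gamma=\frac12\{(1-\theta)/2\}^{n-1}$. Let $E_0$ be the event that every class has at least $\gamma p$ members. Chernoff's bound gives $P(E_0^c)\le qe^{-\gamma p/4}$. This is at most $\delta$, since the hypothesis implies $\sqrt p\ge C^n\delta^{-4}$.

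Any permutation within a class, combined with suitable sign changes, fixes the training sample. By equivariance, $f(\mathcal T,x)$ is therefore a function of $W^Tx$. Its average over the signs $\eta$, with $x_j=u_j\eta_j$, is then a function $\Psi(W^Tu)$.

Changing one $u_j$ moves one coordinate of $W^Tu$ by $2/\sqrt p$. It changes the law of the corresponding class sum by at most $C(\gamma p)^{-1/2}$ in total variation. Indeed, the rest of that sum consists of at least $\gamma p-1$ independent signs of variance $1-\theta^2$, so its law is unimodal with largest atom at most $C(\gamma p)^{-1/2}$. Hence $\Psi$ is Lipschitz for the $\ell^1$ norm with $\Lambda=C\gamma^{-1/2}$.

Next, expand
$$\sqrt p\,W_{j\tau}=X_{1j}\prod_{i=2}^n\frac{1+\tau_iX_{1j}X_{ij}}2=\frac1q\sum_{|B|\text{ odd}}\pm\prod_{i\in B}X_{ij},$$
where $B\subset\{1,\dots,n\}$ and the signs depend only on $\tau$ and $B$. For two independent samples, let $\bar\rho$ be the average, over pairs of odd sets $B,B'$, of
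$$p^{-1/2}\Bigl|\sum_j\prod_{i\in B}X_{ij}\prod_{i\in B'}X'_{ij}\Bigr|.$$
Every entry of $W^TW'$ is at most $\bar\rho/\sqrt p$ in absolute value, so $\|W^TW'\|\le q\bar\rho/\sqrt p$. Each product involves an even number of independent observations. By convexity and Lemma A.3, $\mathrm Ee^{\bar\rho/4}\le e^{K_0}$. Moreover, $K(\sqrt p)\le D(2\sqrt p)+1/2$ by Lemma A.5(iii).

Lemma A.4 thus applies with $b=4q/\sqrt p$ whenever
$$h\le\frac{c\,\gamma\,\delta^4\sqrt p}{q^4\,n\,\{1+D(2\sqrt p)\}}.$$
The hypothesis on $k$ ensures this for $h=14p/(\theta^2k)$, and $h\ge1$ because $k\le p$. Lemma A.5(ii) now gives $r_{\rm sub}(k)\le\mathrm{risk}(f)+5\delta$. Taking the infimum over $f$ completes the proof. ∎

*Corollary 6.1.* Let $r_\infty$ be the last limit in (i), which exists by monotonicity. Theorem 6.2(i) with $k=L\sqrt p$ gives $\limsup_n\limsup_p\mathrm{risk}(\hat f)\le r_\infty$. Theorem 6.2(ii) gives $\limsup_pr_n^*\ge r_\infty$ for each $n$. Since $r_n^*\le\mathrm{risk}(\hat f)$, part (i) follows. Part (ii) follows from Theorem 6.2(ii), because $C^n=p^{o(1)}$. ∎
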